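\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem*{restated}{Theorem 1}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\MinNN}[1]{\ensuremath{#1}-\texttt{MinNN}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\blue}{\mathrm{blue}}

\title{A Short Proof that Reducing Nearest Neighbor\\ Training Sets Exactly is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A labelled training set $P\subset\R^d$ classifies each point of $\R^d$ by the labels of its nearest neighbors in $P$. Rohrer and Weber showed that deciding whether at most $k$ of the training points induce the very same classification is \NP-complete, for two labels and every fixed $d\geq 2$. We give a simpler proof. It starts from ordinary satisfiability and needs no planar embedding. Its only gadget is a red point together with its four mirror images in the sides of a square. All points have explicit integer coordinates of polynomial magnitude. The same construction shows that the problem is $\mathsf{W}[1]$-hard with respect to $k$.
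\end{abstract}

\section{Introduction}

A nearest neighbor classifier stores labelled points and answers a query with the label of the closest stored point. It is natural to ask how many of the points can be discarded without changing any answer. Eppstein~\cite{eppstein} gave an algorithm for finding the \emph{relevant} points, those whose individual removal changes some answer. He noted that they need not form a smallest equivalent subset, and suggested that finding such a subset is much harder in high dimensions.

Rohrer and Weber~\cite{rw} proved that the task is \NP-hard already in the plane. Their proof simulates a planar formula by several kinds of point configurations, which have to be routed through the plane and kept from disturbing one another. In this paper we obtain their theorem from a single five-point configuration, repeated on a lattice.

\subsection{Definitions}

We use the model of~\cite{rw}. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$-norm, and $[m]$ for $\{1,\dots,m\}$.

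\begin{definition}
A \emph{labelled point set} consists of a finite set $P\subset\R^d$ and a map $c:P\to[m]$. The \emph{classification} induced by a nonempty subset $Q\subseteq P$ assigns to each $q\in\R^d$ the set
\[
f_Q(q)=\{c(p)\mid p \text{ is a nearest neighbor of } q \text{ in } Q\}.
\]
If $f_Q=f_P$, we call $Q$ a \emph{reduced training set}.
\end{definition}

\begin{definition}
The input of \MinNN{d} is a labelled point set in $\R^d$ with rational coordinates, and an integer $k$. The question is whether some reduced training set has size at most $k$.
\end{definition}

\subsection{Results}

We give a new proof of the main theorem of~\cite{rw}.

\begin{theorem}[Rohrer and Weber]\label{thm:main}
Let $d\geq 2$ be fixed. Then \MinNN{d} is \NP-complete, and it remains so with $m=2$ labels.
\end{theorem}

Our hard instances have polynomially bounded integer coordinates. Combined with a known lower bound, the reduction also gives the following statement, which is not in~\cite{rw}.

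\begin{corollary}\label{cor:param}
For fixed $d\geq2$ and $m=2$, \MinNN{d} is $\mathsf{W}[1]$-hard with parameter $k$. Unless the Exponential Time Hypothesis (ETH) fails, no algorithm solves its instances $I$ in time $F(k)\,|I|^{o(\sqrt{k})}$ for a computable function $F$.
\end{corollary}

\subsection{Discussion}

The only earlier proof of Theorem~\ref{thm:main} that we know is the original one. It starts from a planar variant of max2SAT, shown to be hard in~\cite{buchin}, and from a two-page book embedding. It then builds variable gadgets, clause gadgets, and channels with ends, bends and stretches, using specially chosen distances and angles. Finally, an exchange argument converts an arbitrary solution into one that encodes an assignment.

None of these steps occurs below. The only hardness result we assume is that of SAT. The interaction between gadgets is described by one identity, equation~\eqref{eq:key}. The budget $k$ is tight, so every solution already has the intended form.

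\subsection{Related Work}

Rohrer and Weber also solve \MinNN{d} in polynomial time for $d=1$ and for points in general position. We do not revisit those results. Two ingredients of our proof appear in their paper: the use of bounded red regions on a blue background, and the fact that a piece of the decision boundary forces a pair of mirror-image points. They in turn build on the hardness proof of Heath and Kasif~\cite{hk} for Voronoi covers.

Our intermediate problem, \emph{Grid Tiling with $\leq$}, is a standard tool in parameterized complexity~\cite{ms,book}. The method of encoding a pair of numbers as a small displacement of a geometric object comes from work of Marx~\cite{marx}; see also~\cite[Chapter~14]{book}. Chitnis~\cite{chitnis} proved parameterized lower bounds in this tradition for \emph{consistent subsets}, which have to preserve the classification only on $P$ itself.

\subsection{Proof Techniques}

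We fix the classification in advance: a grid of disjoint red squares on a blue background. Any reduced training set needs five points for each square, and the only way to manage with five is to take one red point and its four mirror images. We offer several slightly different red points in each square and allow exactly five points per square.

The squares are spaced so that the mirror images coming from two adjacent squares almost coincide. Such a blue point either misses the neighboring square or cuts off one of its corners, depending on how the two red points are displaced. This enforces the inequalities of Grid Tiling with $\leq$.

\subsection{Paper Overview}

Section~\ref{sec:grid} reduces SAT to Grid Tiling with $\leq$. Section~\ref{sec:np} contains the geometric construction and proves Theorem~\ref{thm:main} and Corollary~\ref{cor:param}.

\section{Grid Tiling}\label{sec:grid}

\begin{definition}
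An instance of \emph{Grid Tiling with $\leq$} consists of positive integers $s,t,h$ and, for each \emph{cell} $(i,j)\in[s]\times[t]$, a list of pairs from $\{0,\dots,h\}^2$. These pairs are the \emph{options} of the cell. Two cells are \emph{adjacent} if they differ by $\pm(1,0)$ or $\pm(0,1)$. An option $(x,y)$ of $(i,j)$ and an option $(x',y')$ of
\begin{itemize}
\item the cell $(i+1,j)$ are \emph{compatible} if $x\leq x'$,
\item the cell $(i,j+1)$ are \emph{compatible} if $y\leq y'$.
\end{itemize}
The question is whether there is a \emph{solution}, that is, a choice of one option per cell such that the options chosen in adjacent cells are compatible.
\end{definition}

The next lemma is known~\cite{ms,book}. We include a direct proof to keep the argument self-contained.

\begin{lemma}\label{lem:grid}
Grid Tiling with $\leq$ is \NP-hard, even if $h=s$.
\end{lemma}

\begin{proof}
Take a formula in conjunctive normal form. For each variable $z$, replace the literal $\neg z$ by a new variable $z'$, and then add the clause $\neg z\vee\neg z'$. This standard step preserves satisfiability and makes every clause either purely positive or purely negative. Let $z_1,\dots,z_s$ be the variables. Let $C_1,\dots,C_t$ be the clauses, with the positive ones listed first. The options of the cell $(i,j)$ are the pairs $(x,y)\in[s]\times\{0,1\}$ such that
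\[
x\neq i\quad\text{or}\quad\text{setting } z_i=y \text{ satisfies } C_j.
\]
Given a satisfying assignment, let $y_i$ be the value of $z_i$, and let $x_j$ be the index of a variable that satisfies $C_j$. Choosing $(x_j,y_i)$ in the cell $(i,j)$ gives a solution.

Conversely, let $(x_{ij},y_{ij})$ be a solution. Set $z_i=1$ if and only if $y_{ij}=1$ for some positive clause $C_j$. Now fix any clause $C_j$. The map $i\mapsto x_{ij}$ from $[s]$ to $[s]$ is nondecreasing, so it has a fixed point, namely the largest $i$ with $x_{ij}\geq i$. For this $i$, setting $z_i=y_{ij}$ satisfies $C_j$. If $C_j$ is positive, then $y_{ij}=1$, and we did set $z_i=1$. If $C_j$ is negative, then $y_{ij}=0$. Hence $y_{ij'}=0$ for all $j'\leq j$, and we did set $z_i=0$.
\end{proof}

Call a set $A$ of options \emph{supported} if it contains an option of every cell, and each member of $A$ has a compatible member of $A$ in every adjacent cell. Every solution is supported. The usual arc consistency preprocessing~\cite{mackworth} gives the following.

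\begin{observation}\label{obs:prune}
In polynomial time we can either detect that an instance has no solution, or delete options, without losing any solution, so that the set of all remaining options is supported.
\end{observation}

\begin{proof}
While some option has no compatible option in an adjacent cell, delete it. No solution uses a deleted option. In particular, there is no solution if a cell ends up without options.
\end{proof}

\section{NP-Completeness}\label{sec:np}

\begin{restated}
Let $d\geq 2$ be fixed. Then \MinNN{d} is \NP-complete, and it remains so with $m=2$ labels.
\end{restated}

It suffices to prove hardness for $d=2$. Indeed, if $P$ lies in a plane in $\R^d$, then a query and its orthogonal projection to that plane have the same nearest neighbors in every subset of $P$.

Fix an instance of Grid Tiling with $\leq$ in which the set of all options is supported. Put
\[
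M=2h+1,\qquad L=2M(s+t+1),\qquad N=L^2>2L.
\]
We give the cell $(i,j)$ a \emph{center} $o$, and each of its options $(x,y)$ a \emph{displacement} $w$:
\[
o=2N\,(i-j,\;i+j),\qquad w=(2x+i-Mj,\;\;2y+j+Mi).
\]
Note that $\|w\|\leq\|w\|_1\leq L$.

The \emph{diamond} of the cell is the square $D=\{q\mid \|q-o\|_1\leq N\}$. We index its sides by the vectors $e=(e_1,e_2)\in\{\pm1\}^2$, so that side $e$ joins the corners $o+N(e_1,0)$ and $o+N(0,e_2)$. Any two centers differ by $2N$ times an integer vector whose coordinates have equal parity, so the diamonds are pairwise disjoint. Two cells are adjacent exactly if their centers differ by $2Ne$ for some $e\in\{\pm1\}^2$.

\begin{observation}\label{obs:signs}
Let $w$ and $w'$ be the displacements of two options, of the cells with centers $o$ and $o+2Ne$ respectively. Then both coordinates of $w'-w$ are odd, and the options are compatible if and only if the sign vector of $w'-w$ is $e$.
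\end{observation}

\begin{proof}
Swapping the cells negates both $e$ and $w'-w$. So we may assume that the first cell is $(i,j)$ and the second is $(i+1,j)$ or $(i,j+1)$. If the second option minus the first is $(\Delta x,\Delta y)$, the two cases give
\begin{align*}
e&=(1,1), & w'-w&=(2\Delta x+1,\;2\Delta y+M),\\
e&=(-1,1), & w'-w&=(2\Delta x-M,\;2\Delta y+1).
\end{align*}
The claim follows because $M$ is odd and exceeds $|2\Delta x|$ and $|2\Delta y|$.
\end{proof}

We now define the gadget; see Figure~\ref{fig:cross}. The \emph{cross} of an option consists of the red point $o-w$, which lies in the interior of $D$, and of four blue points, its mirror images in the lines through the sides of $D$. The mirror image of $o-w$ in side $e$ is
\begin{equation}\label{eq:mirror}
o-w+\bigl(N+\langle w,e\rangle\bigr)e\;=\;o+Ne+e_1e_2\,(w_2,w_1).
\end{equation}
Our instance of \MinNN{2} is
\[
P=\text{the union of the crosses of all options},\qquad k=5st.
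\]

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.25]
\draw[fill=red!12] (1,0)--(0,1)--(-1,0)--(0,-1)--cycle;
\draw[fill=red!12] (3,2)--(2,3)--(1,2)--(2,1)--cycle;
\draw[dashed,gray] (1,0) circle (1);
\draw[dashed,gray] (0,1) circle (1);
\foreach \x/\y in {1/1,1/-1,-1/1,-1/-1}
  {\draw[dotted] (0,0)--(\x,\y); \fill[blue] (\x,\y) circle (1.5pt);}
\foreach \x/\y in {3.3/3.15,1.3/1.15,2.7/0.85,0.7/2.85}
  {\draw[dotted] (1.85,1.7)--(\x,\y); \fill[blue] (\x,\y) circle (1.5pt);}
\fill[red] (0,0) circle (1.5pt);
\fill[red] (1.85,1.7) circle (1.5pt);
\node at (-0.25,-0.08) {$r$};
\node at (1.48,1.12) {$b$};
\end{tikzpicture}
\caption{Two adjacent diamonds with one cross each. The red point $r$ beats the blue point $b$ as long as $b$ is not inside either dashed circle.}
\label{fig:cross}
\end{figure}

Call $o$ the \emph{anchor} of the red point, and $o+Ne$ the anchor of the blue point~\eqref{eq:mirror}. The coordinates of red anchors are even multiples of $N$, and those of blue anchors are odd multiples of $N$. Every point is within distance $L<N/2$ of its anchor. Hence points with different anchors are different, and no point receives both colors.

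By the parity property of the centers, the only other cell that can use the anchor $o+Ne$ is the one with center $o+2Ne$, through its side $-e$. By~\eqref{eq:mirror}, an option of that cell with displacement $w'$ contributes the point
\begin{equation}\label{eq:shared}
o+Ne+e_1e_2\,(w'_2,w'_1),\quad\text{which is the mirror image of $o-w'$ in side $e$ of $D$.}
\end{equation}
Since $w'\neq w$ by Observation~\ref{obs:signs}, \emph{crosses of different cells are disjoint}.

We say that a red point $r\in D$ \emph{beats} a blue point $b$ if $\|q-r\|\leq\|q-b\|$ for all $q\in D$. This inequality describes a half-plane. It therefore suffices to check it at the corners of $D$, and it is then strict in the interior of $D$.

\begin{lemma}\label{lem:beats}
Let $r\in P$ be a red point in the diamond $D$ with center $o$, and let $b\in P$ be blue.
\begin{enumerate}
\item[(i)] If the anchor of $b$ is none of the four points $o+Ne$, then $r$ beats $b$.
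\item[(ii)] If $b$ is in the cross of $r$, then $r$ beats $b$.
\item[(iii)] If $b$ has anchor $o+Ne$ and comes from the cell with center $o+2Ne$, then $r$ beats $b$ if and only if their options are compatible.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ be a corner of $D$. As blue anchors have odd multiples of $N$ as coordinates, the only ones at distance less than $2N$ from $v$ are the two points $o+Ne$ for which $v$ lies on side $e$. If $b$ has any other anchor, then
\[
\|v-b\|\geq 2N-L>N+L\geq\|v-r\|.
\]
This proves (i). If $b$ has anchor $o+Ne$, it leaves only the corners $v=o+Ng$ with $g\in\{(e_1,0),(0,e_2)\}$ to be checked.

Let $w$ and $w'$ be the displacements of the options of $r$ and $b$. In both (ii) and (iii), $b$ is the mirror image of $o-w'$ in side $e$, by~\eqref{eq:mirror} and~\eqref{eq:shared}. Since $v$ lies on that side,
\begin{equation}\label{eq:key}
\|v-b\|^2-\|v-r\|^2=\|Ng+w'\|^2-\|Ng+w\|^2=2N\langle g,w'-w\rangle+\bigl(\|w'\|^2-\|w\|^2\bigr).
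\end{equation}
In case (ii) we have $w'=w$, so this is zero. In case (iii), $\langle g,w'-w\rangle$ is an odd integer, and the last term has absolute value at most $L^2=N$. So~\eqref{eq:key} has the sign of $\langle g,w'-w\rangle$. It is nonnegative for both choices of $g$ exactly if $w'-w$ has sign vector $e$. By Observation~\ref{obs:signs}, this means that the options are compatible.
\end{proof}

Let $f^*$ be the classification with value $\{\red\}$ in the interiors of the diamonds, $\{\red,\blue\}$ on their boundaries, and $\{\blue\}$ elsewhere.

\begin{lemma}\label{lem:supported}
If $Q$ is the union of the crosses of a supported set of options, then $f_Q=f^*$. In particular, $f_P=f^*$.
\end{lemma}

\begin{proof}
Let $D$ be a diamond. Every blue point $b\in Q$ is beaten by some red point of $Q\cap D$, by Lemma~\ref{lem:beats}. If the anchor of $b$ does not belong to $D$, any of these red points will do. If $b$ comes from the cell of $D$, take the red point of its cross. Otherwise $b$ comes from an adjacent cell, and we take the red point of a compatible option. Hence $\red\in f_Q(q)$ for all $q\in D$, and $\blue\notin f_Q(q)$ if $q$ is in the interior of $D$.

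Now let $q$ be in the interior of no diamond, and let $r\in Q$ be red. Then $q$ lies on or beyond the line through some side of the diamond of $r$. So the mirror image of $r$ in that side is at least as close to $q$ as $r$ is. Hence $\blue\in f_Q(q)$. If $q$ is in no diamond at all, the side can be chosen so that the mirror image is strictly closer, and thus $\red\notin f_Q(q)$.
\end{proof}

\begin{lemma}\label{lem:equiv}
The set $P$ has a reduced training set of size at most $5st$ if and only if the Grid Tiling instance has a solution.
\end{lemma}

\begin{proof}
A solution is supported. By Lemma~\ref{lem:supported}, its $st$ crosses form a reduced training set.

Conversely, let $Q\subseteq P$ satisfy $f_Q=f^*$ and $|Q|\leq 5st$, and let $D$ be a diamond. The Voronoi region in $Q$ of a red point is convex and is covered by the diamonds, which are closed and disjoint. It therefore stays in the diamond of that point. So every red nearest neighbor of a point of $D$ lies in $D$.

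Each of the infinitely many points on a side of $D$ has both a red and a blue nearest neighbor in $Q$. Some red--blue pair thus serves two different points of the side, and its bisector is the line through the side. Consequently, for each of the four sides, $Q$ contains a red point of $D$ together with its mirror image in that side.

So $Q$ contains at least one red and four blue points from the crosses of each cell. Crosses of different cells are disjoint and $|Q|\leq5st$, so these numbers are exact. It follows that $Q$ consists of one cross per cell.

Every point of $D$ has a red nearest neighbor, which can only be the unique red point of $Q\cap D$. That point therefore beats all blue points of $Q$. By Lemma~\ref{lem:beats}(iii), the options chosen in adjacent cells are compatible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For membership in \NP, guess a nonempty set $Q\subseteq P$ with $|Q|\leq k$. For all $p\in P$ and $p'\in Q$ with different labels, check that the open Voronoi region of $p$ in $P$ is disjoint from that of $p'$ in $Q$. This takes polynomial time by linear programming. The condition holds exactly if $f_P$ and $f_Q$ agree on the dense open set of points that lie on no bisector of two points of $P$. In that case they agree everywhere, since every closed Voronoi region is the closure of its intersection with this set.

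For hardness, take an instance from Lemma~\ref{lem:grid} and apply Observation~\ref{obs:prune}. If this shows that there is no solution, output one red point, one blue point and $k=1$. Otherwise output $P$ and $k=5st$, which is correct by Lemma~\ref{lem:equiv}. There are five points per option, and their coordinates are integers bounded by a polynomial in $s$, $t$ and $h$. So the reduction runs in polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:param}]
Grid Tiling with $\leq$ on an $s\times s$ grid is $\mathsf{W}[1]$-hard with parameter $s$, and under ETH it cannot be solved in time $F(s)\,h^{o(s)}$ for any computable $F$; see~\cite{ms} and~\cite[Chapter~14]{book}. In polynomial time, our reduction turns such an instance into an equivalent one of size $(sh)^{O(1)}$ with $k\leq5s^2$. Both claims follow.
\end{proof}

\end{document}
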